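# The error floor of Sparse Polyak in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Polyak with reciprocal thresholding [1] converges linearly on sparse generalized linear models, but its guarantees deteriorate with the signal strength $R=\|\theta^*\|$. We determine how far they can be improved for logistic regression with standard Gaussian features. In an explicit strong-signal regime, and with the exact target value, the squared error never falls below
$$(1-o(1))\,\frac{6\sqrt{2\pi}}{\pi^2}\,\frac{R^3(s-s^*)\log d}{n},$$
and it settles at this level. This can exceed the squared error of the underlying M-estimator by a factor of order $R^2$. Coming within a constant factor of the floor takes $R^2$ iterations, up to a logarithm, and a support size $s=O(s^*)$ suffices. We also exhibit an operator with the same relative concavity as reciprocal thresholding whose error is polynomially larger.

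## 1. Introduction

Our subject is the sparse M-estimation problem
$$\min_{\|\theta\|_0\le s}\ f(\theta)=\frac1n\sum_{i=1}^n\Big(\log(1+e^{x_i^\top\theta})-y_ix_i^\top\theta\Big).\tag{1}$$
The samples are independent, with $x_i\sim N(0,I_d)$, $y_i\in\{0,1\}$ and $\mathbb P(y_i=1\mid x_i)=\sigma(x_i^\top\theta^*)$, where $\sigma(t)=1/(1+e^{-t})$. The vector $\theta^*$ has support $S^*$ of size $s^*$ and norm $R\ge1$.

Guarantees for thresholding methods are usually stated through a restricted condition number $\bar\kappa$. Iterative hard thresholding succeeds with support size $O(\bar\kappa^2s^*)$ [3], which is tight in the worst case [5]. Liu and Barber [4] reduced this to $O(\bar\kappa s^*)$ using operators of small relative concavity. Under a small-set expansion hypothesis, no efficient algorithm achieves a smaller power of $\bar\kappa$ on worst-case least squares [6]. Qiao and Maros adapted Polyak's step size [13] to sparse problems [2] and then combined it with these operators [1]. For generalized linear models they require $s\gtrsim R^2\bar\kappa^2s^*$. Their error is near optimal for fixed $R$, but in (1) the number $\bar\kappa$ itself grows like $R^3$ or faster.

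The role of $R$ is better understood for other estimators. Hsu and Mazumdar [7] and Matsumoto and Mazumdar [8] treat the direction $\theta^*/R$, the latter under sparsity. Without sparsity, Chardon, Lerasle and Mourtada [10] analyze the maximum likelihood estimator for $n\gtrsim Rd$. Chen and Mazumdar bound the squared error of gradient descent by $O(R^5d/n)$ [11], and in [12] they give a minimax optimal estimator and improve the likelihood rate. We take from [9–12] the idea of treating norm and direction separately. We know of no earlier lower bound on the trajectory of Sparse Polyak in this model.

Here we find the actual dependence of Sparse Polyak on $R$. The method needs far less support, data and time than [1] requires, but it stops at a point whose norm is too small. Its $s-s^*$ spare coordinates fit the noise and lower $f$ by about $(s-s^*)\log d/n$. The target value is therefore reached while a large error remains along $\theta^*$, the flattest direction of the loss.

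## 2. Setup and Background

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. Note that [1] writes $R$ for the squared norm.

### 2.1 Function regularity

Let $F=\mathbb Ef$, and let $Z$ be standard normal with density $\varphi$. Define
$$B(r)=\mathbb E[Z\sigma(rZ)],\qquad A(r)=B(r)/r=\mathbb E\sigma'(rZ).$$
Then $\nabla F(\theta)=A(\|\theta\|)\theta-A(R)\theta^*$, and
$$B'(r)=r^{-3}\!\int t^2\sigma'(t)\varphi(t/r)\,dt\asymp(1+r)^{-3},\qquad \lim_{r\to\infty}r^3B'(r)=\frac{\pi^2}{3\sqrt{2\pi}}.\tag{2}$$
At $\theta^*$ the curvature of $F$ is $B'(R)\asymp R^{-3}$ along $\theta^*$ and $A(R)\asymp R^{-1}$ in the orthogonal directions. At the origin it is $1/4$. The restricted strong convexity constant and condition number of [1] therefore satisfy $\bar\mu\lesssim R^{-3}$ and $\bar\kappa\gtrsim R^3$ in probability.

### 2.2 Sparsifying operators

Let $\tau$ be the $(s+1)$-st largest magnitude in $z$. Each operator $\Phi_s$ below keeps the $s$ entries of largest magnitude, sets the others to zero, and moves each kept entry towards zero. The amount of shrinkage is:

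- zero for hard thresholding (HT);
- $\frac12\big(|z_i|-\sqrt{z_i^2-\tau^2}\big)\le\tau^2/(2|z_i|)$ for reciprocal thresholding (RT);
- $\tau/2$ for what we call midpoint thresholding (MT).

The relative concavity of $\Phi_s$ is the supremum of $\langle y-\Phi_s(z),z-\Phi_s(z)\rangle/\|y-\Phi_s(z)\|^2$ over all $z$ and all $s^*$-sparse $y\ne\Phi_s(z)$.

Suppose the shrinkage is $\tau\chi(|z_i|/\tau)$, where $\chi\ge0$ is nonincreasing, $0<\chi(1)<1$, and $\chi(t)(t-\chi(t))$ is nondecreasing. By [4, Lemma 5], the relative concavity then depends only on $s^*/s$ and $\chi(1)$. Hence RT and MT have the same relative concavity.

### 2.3 Statistical regime

Write $\delta=s\log d/n$. All results use the following assumption, in which $C_0$ is a sufficiently large universal constant.

**Assumption 1.** $\ s\ge C_0s^*$, $\ n\ge C_0Rs\log d$, and $d\ge\max\{n,s^2\}$.

## 3. Main Results

We use the initialization, target and step size of [1, Corollary 3]. Let $\|g\|_{(2s)}$ be the Euclidean norm of the $2s$ entries of $g$ of largest magnitude.

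> **Algorithm 1 (Sparse Polyak).** Set $\theta_0=0$. For $t=0,1,\dots$, compute
> $$\gamma_t=\frac{\max\{f(\theta_t)-f(\theta^*),0\}}{5\|\nabla f(\theta_t)\|_{(2s)}^2},\qquad \theta_{t+1}=\Phi_s\big(\theta_t-\gamma_t\nabla f(\theta_t)\big),$$
> with $\gamma_t=0$ when the numerator vanishes.

**Theorem 1 (Convergence rate).** Use HT or RT. There is a universal $C_1$ such that the following hold with probability at least $1-C/d$.

(i) For all $t$,
$$\|\theta_t-\theta^*\|^2\le\max\big\{(1-c/R^2)^tR^2,\ C_1R^3\delta\big\}.$$

(ii) Let $R\ge C_0$ and $C_1R^3\delta\le\varepsilon^2\le cR^2$. Before the error first reaches $\varepsilon$, at least $cR^5\delta/\varepsilon^2$ iterates satisfy $\varepsilon<\|\theta_t-\theta^*\|\le8\varepsilon$.

Part (i) removes $R$ from the support requirement. It also holds for correlated features, as explained in Section 5.2. Taking $\varepsilon^2=C_1R^3\delta$ in (ii) shows that the per-step contraction factor $1-c/R^2$ is sharp. Our main lower bound shows that the radius is sharp as well, and identifies its constant.

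**Theorem 2 (Error floor).** For every $\eta>0$ there is $C_\eta$ with the following property. Suppose that
$$R^2\ge C_\eta\log s,\qquad n\ge C_\eta Rs^2\log d,\qquad \log d\ge C_\eta\log s,\qquad \min_{i\in S^*}|\theta_i^*|\ge s^{-1/2}.$$
Use HT or RT, and put
$$\mathcal F=\frac{6\sqrt{2\pi}}{\pi^2}\,\frac{R^3(s-s^*)\log d}{n}.$$
With probability at least $1-\eta$,
$$(1-\eta)\mathcal F\le\inf_{t\ge0}\|\theta_t-\theta^*\|^2\le\limsup_{t\to\infty}\|\theta_t-\theta^*\|^2\le(1+\eta)\mathcal F.$$

The lower bound covers every iterate, so no stopping rule avoids it. It permits the large support sizes prescribed in [1]. At equal $s$, RT and HT have the same floor, including the constant. The next result shows that the floor comes from the algorithm rather than from problem (1).

**Corollary 1 (Rescaling).** Run Algorithm 1 with HT or RT for $CR^2\log(1/(R\delta))$ iterations. Take the iterate with the smallest objective, and let $\check\theta$ minimize $f$ on the ray through it. With probability at least $1-\eta-C/d$,
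$$\|\check\theta-\theta^*\|^2\lesssim R\delta+\frac{R^3}{\eta n}+R^4\delta^2.$$
Every global minimizer of (1) satisfies the same bound.

This benchmark is in the spirit of the dense likelihood analysis in [12]. For fixed $\eta$, the floor exceeds it by a factor of order $\min\{R^2,\ s\log d,\ 1/(R\delta)\}$. The factor is $R^2$ when $s\log d\ge R^2$ and $n\ge R^3s\log d$.

Theorem 1 of [1] uses the operator only through its relative concavity. No analysis of that kind can yield Theorem 1(i) above.

**Theorem 3 (Relative concavity does not suffice).** Suppose the nonzero entries of $\theta^*$ have equal magnitude and $s\le R^2s^*/C_0$. Use MT. With probability at least $1-C/d$,
$$\inf_{t\ge0}\|\theta_t-\theta^*\|^2\ge c\min\Big\{R^2,\ \frac{R^5s^*\log d}{n}\Big\}.$$

In particular, take $s\asymp s^*$ and $Rs^*\log d\ll n\le R^3s^*\log d$. Then RT attains vanishing relative error, while MT never does. Table 1 collects the results.

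**Table 1.** Orders in $R$ at the smallest permitted $s$, each under the hypotheses of the cited result. The first row uses the most favorable values $\bar\mu\asymp R^{-3}$ and $\bar\kappa\asymp R^3$.

| Result | $s/s^*$ | Iterations, up to logarithms | Squared error in units of $s^*\log d/n$ |
|---|---|---|---|
| RT, [1, Corollary 3] | $R^8$ | $O(R^8)$ | $O(R^{14})$ |
| HT or RT, Theorems 1 and 2 | $1$ | $\Theta(R^2)$ | $\Theta(R^3)$ |
| MT, Theorem 3, large $n$ | $1$ | any number | $\Omega(R^5)$ |
| Corollary 1, large $n$ and $s\log d$ | $1$ | $O(R^2)$ | $O(R)$ |

## 4. Conclusion

For Gaussian logistic regression, the guarantees of [1] improve to support size $O(s^*)$, contraction factor $1-c/R^2$ and squared error $O(R^3s\log d/n)$. The last two orders cannot be improved for this algorithm, although one line search can remove a further factor $R^2$ from the error.

The exact floor is proved only for $n\gg Rs^2\log d$, because its proof controls individual coordinates. We leave open its extension to $n\gg Rs\log d$, and the logarithmic gap in the total iteration count.

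## 5. Appendix

### 5.1 Preliminaries

Implicit constants do not depend on $C_0$, which is chosen last. Thus $R\delta$, $1/d$ and $\omega=\sqrt{s^*/(s-s^*)}$ are as small as needed.

Put $u=\theta^*/R$ and split any vector as $v=v_\parallel u+v_\perp$ with $v_\perp\perp u$. Call $v$ *sparse* if $|\operatorname{supp}v\cup S^*|\le3s$. To a point $\theta$ attach
$$w=\theta_\perp,\quad b=R-\theta_\parallel,\quad r=\|\theta\|,\quad \rho=1+r,\quad h=r-\theta_\parallel,\quad D=\|\theta-\theta^*\|,$$
$$g=\nabla f(\theta),\quad\Delta=f(\theta)-f(\theta^*),\quad q=\sqrt{(1-r/R)^2+\rho h},\quad p=\frac{1+q}{\rho}.$$
The quantity $q$ measures the error in the geometry of the loss. For $r\le2R$,
$$\|w\|^2\le2rh\le2q^2,\qquad D^2=(R-r)^2+2Rh\le2R^2q^2,\qquad \frac1{3R}\le p\le3.\tag{3}$$

Integrating (2) gives $A(r)\asymp1/\rho$ and $B(R)-B(r)\asymp(R-r)/(\rho^2R)$. Moreover,
$$\nabla F(\theta)=A(r)(w-hu)-(B(R)-B(r))u.\tag{4}$$
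Using $\int_r^R(t-r)(1+t)^{-3}dt=(R-r)^2/(2\rho(1+R)^2)$, we obtain
$$\begin{aligned}
F(\theta)-F(\theta^*)&=\int_r^R(t-r)B'(t)\,dt+B(R)h\asymp q^2/\rho,\\
\langle\nabla F(\theta),\theta-\theta^*\rangle&=(B(R)-B(r))(R-r)+(B(R)+RA(r))h\asymp Rq^2/\rho^2,\\
\|\nabla F(\theta)\|^2&=(B(R)-B(r))^2+2B(R)A(r)h\lesssim q^2/\rho^2.
\end{aligned}\tag{5}$$

Let $\mathcal E=\nabla f-\nabla F$ and $\xi=\mathcal E(\theta^*)=\nabla f(\theta^*)$.

**Lemma 1.** With probability at least $1-C/d$, for all sparse $v$ and all sparse $\theta$ with $r\le2R$:

(a) $|\langle\mathcal E(\theta)-\xi,v\rangle|\lesssim\min\{1,q+1/d\}\sqrt{p\delta}\,(p|v_\parallel|+\|v_\perp\|)$;

(b) $|\langle\xi,v\rangle|\lesssim\sqrt{\delta/R}\,(|v_\parallel|/R+\|v_\perp\|)$;

(c) at least $4s$ indices $j\notin S^*$ have $|\xi_j|\gtrsim\sqrt{\delta/(Rs)}$.

*Proof.* We use Bernstein's inequality [14, Theorem 2.10] in the following form. If $\mathbb E|Y|^k\le k!\,pK^k$ for all $k\ge2$, then the mean of $n$ independent copies is within $K(2\sqrt{pt/n}+t/n)$ of $\mathbb EY$ with probability at least $1-2e^{-t}$.

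(a) Write $\langle x,u\rangle=Z_1$ and $\langle x,w\rangle=\|w\|Z_2$. Put $M=1+|Z_2|$ and $W=\sigma(\langle x,\theta\rangle)-\sigma(RZ_1)$. We claim that
$$\mathbb E|W\langle x,v\rangle|^k\le k!\,p\,\big[C\min\{1,q\}(p|v_\parallel|+\|v_\perp\|)\big]^k.\tag{6}$$
If $p,q\ge1/4$, this follows from $|W|\le1$. Otherwise we first show that
$$|W|\lesssim\min\{1,q\}\,M e^{-c|Z_1|/(pM)}.\tag{7}$$
We use the inequality $\min\{1,e^{Y-t}\}\le e^{1-t/Y}$, valid for $Y\ge1$ and $t\ge0$.

If $q<1/4$, then $\theta_\parallel\ge R/2$ and $\|w\|\le1$. The mean value theorem, $\sigma'(t)\le e^{-|t|}$ and (3) give
$$|W|\le\sqrt2\,q\,(R|Z_1|+|Z_2|)\,e^{1-R|Z_1|/(2M)},$$
which implies (7).

If $q\ge1/4$ and $p<1/4$, then $\rho>4$ and $h<\rho/16$. Hence $\theta_\parallel\ge\rho/2$ and $(1+\|w\|)/\theta_\parallel\le3p$. Comparing both sigmoids with $\mathbf 1\{Z_1>0\}$ gives $|W|\le e^{1-|Z_1|/(3pM)}+e^{-R|Z_1|}$, which again implies (7).

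By (7),
$$|W\langle x,v\rangle|\lesssim\min\{1,q\}\,M\big(pM|v_\parallel|+|\langle x,v_\perp\rangle|\big)e^{-c|Z_1|/(2pM)}.$$
The variable $Z_1$ is independent of $M$ and $\langle x,v_\perp\rangle$. Averaging the $k$-th power of the exponential over $Z_1$ gives at most $CpM$. Gaussian moment bounds then give (6).

Now apply Bernstein's inequality with $t=Cs\log d$ on a $d^{-20}$-net of the pairs $(\theta,v)$ with $\|v\|=1$. The net has $e^{O(s\log d)}$ points, and $\delta\le p$. On the event $\max_i\|x_i\|^2\le10d$, whose probability is at least $1-ne^{-d}$, the left side of (a) is $O(d)$-Lipschitz. The right side is at least $cd^{-3}$ and changes by at most a constant factor between points at distance $d^{-20}$. So the bound extends from the net.

(b) We have $\mathbb E[|\sigma(RZ_1)-y|^k\mid x]\le2e^{-R|Z_1|}$. The $k$-th absolute moment of $(\sigma(RZ_1)-y)\langle x,v\rangle$ is therefore at most $k!\,R^{-1}[C(|v_\parallel|/R+\|v_\perp\|)]^k$. The same argument applies.

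(c) Conditionally on all pairs $(\langle x_i,u\rangle,y_i)$,
$$\xi_\perp\sim N\Big(0,\frac{\hat A}{n}(I_d-uu^\top)\Big),\qquad\hat A=\frac1n\sum_i(\sigma(x_i^\top\theta^*)-y_i)^2.\tag{8}$$
Chernoff's bound gives $|\hat A/A(R)-1|\lesssim\sqrt{R\log d/n}$ with probability at least $1-1/d$. The coordinates outside $S^*$ are conditionally independent. Each exceeds $\frac12\sqrt{\log d}$ standard deviations in magnitude with probability at least $d^{-1/4}$. Since $s\le\sqrt d$, a second Chernoff bound proves (c). ∎

From now on we work on the event of Lemma 1. Call a sparse point with $r\le2R$ *far* if $q^2\ge K_0R\delta$, where $K_0$ is a large universal constant. By (3), this holds whenever $D^2\ge2K_0R^3\delta$. Let $\gamma$ denote the step size at $\theta$.

**Lemma 2.** At a far point,
$$\Delta\asymp q^2/\rho,\qquad\langle g,\theta-\theta^*\rangle\asymp Rq^2/\rho^2,\qquad\|g\|_{(2s)}\lesssim q/\rho,\qquad\gamma\gtrsim\rho.$$
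At every other sparse point with $r\le2R$, we have $\Delta\lesssim\delta$.

*Proof.* Put $\nu=\sqrt{p\delta}$. Lemma 1 and (3) give
$$|\langle\mathcal E(\theta),v\rangle|\lesssim\nu(p|v_\parallel|+\|v_\perp\|).\tag{9}$$
Thus $\|\mathcal E(\theta)\|_{(2s)}\lesssim\nu$. Since $|b|\lesssim R\min\{1,q\}$, also $|\langle\mathcal E(\theta),\theta-\theta^*\rangle|\lesssim\nu Rq/\rho$.

To compare function values, integrate (9) along the circular arc from $\theta$ to $ru$, and then along the segment from $ru$ to $\theta^*$. The arc has length $O(q)$, and $p$ does not increase along it. The segment contributes at most $C\sqrt\delta\,|\int_r^R(1+t)^{-3/2}dt|\lesssim\nu q$. Hence
$$|\Delta-F(\theta)+F(\theta^*)|\lesssim\nu q.$$

Each of these three errors is at most $C\nu\rho/q$ times the corresponding bound from (5). At a far point,
$$(\nu\rho/q)^2\le3R\delta(1+q)/q^2\le6/\sqrt{K_0}.$$
For large $K_0$ this proves the first three estimates, and the fourth follows from them. At the other points, $q^2\lesssim R\delta$ and $\rho\asymp R$, so $\Delta\lesssim q^2/R+\nu q\lesssim\delta$. ∎

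Consider one step from an $s$-sparse point $\theta$ to $\theta^+$, with threshold $\tau$. Let $U$ be the union of $\operatorname{supp}\theta$, $S^*$ and the indices of the $s+1$ largest magnitudes in $\theta-\gamma g$. Then $|U|\le3s$. Put
$$z=\theta-\gamma g_U,\qquad\ell=\gamma\|g_U\|,\qquad e=z-\theta^+.$$
A superscript $+$ denotes a quantity evaluated at $\theta^+$. In particular, $b^+=b+\gamma g_\parallel+e_\parallel$.

**Lemma 3.** Parts (a)–(c) hold for all three operators, and (d) holds for HT and RT.

(a) $\ell^2\le0.3\gamma\Delta$, $\ \ell\le D/4$, and $D(z)^2\le D^2-\gamma\langle g,\theta-\theta^*\rangle\le D^2$.

(b) $|e_\parallel|\le\sqrt{s^*}\tau\le\omega\|z_\perp\|$, $\ \|w^+\|\le(1+\omega)\|z_\perp\|$, and $D^+\le(1+\omega)D$.

(c) $(D^+)^2\le D(z)^2+2Re_\parallel$.

(d) $|e_\parallel|\le6\omega\,h(z)$.

*Proof.* Part (a) is the usual Polyak computation [2, 13]. It follows from $\|g_U\|^2\le\frac32\|g\|_{(2s)}^2$ and $\Delta\le\langle g,\theta-\theta^*\rangle\le\|g\|_{(2s)}D$.

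For (b), at least $s-s^*$ entries of $z$ outside $S^*$ have magnitude at least $\tau$, and every $|e_i|\le\tau$. Hence $\|e_{S^*}\|\le\sqrt{s^*}\tau\le\omega\|z_\perp\|$. Thresholding does not increase magnitudes, so $\|\theta^+-y\|\le\|z-y\|+\|e_{S^*}\|$ for every $y$ supported on $S^*$. Take $y=z_\parallel u$ and $y=\theta^*$.

Part (c) follows by expanding the squares and using $\|\theta^+\|\le\|z\|$.

For (d), HT and RT satisfy $|e_iz_i|\le\tau^2$ for every $i$. Therefore
$$|z_\parallel e_\parallel|=|\langle e_{S^*},z-z_\perp\rangle|\le s^*\tau^2+\omega\|z_\perp\|^2\le2\omega\|z_\perp\|^2.$$
Together with (b), this gives $\|z\|\,|e_\parallel|\le3\omega\|z_\perp\|^2\le6\omega\|z\|h(z)$. ∎

### 5.2 Proof of Theorem 1(i)

Let $\theta$ be far, with $D\le R$. Lemma 2 gives $h\le q^2/\rho\lesssim\gamma q^2/\rho^2$. We show that $h(z)$ obeys the same bound.

If $r\ge1/2$, concavity of the square root and $\|\theta/r-u\|^2=2h/r$ give
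$$h(z)\le h+\ell\sqrt{2h/r}+\frac{\ell^2}{2r}\le2h+\frac{\ell^2}{r}\lesssim\frac{\gamma q^2}{\rho^2}.$$
If $r<1/2$, then $q\ge1/2$ and $\rho\le3/2$, so $h(z)\le h+2\ell\lesssim\gamma q^2/\rho^2$. Lemma 3(d) now yields
$$|e_\parallel|\lesssim\omega\gamma q^2/\rho^2.\tag{10}$$
Since $\omega$ is small, Lemmas 2 and 3 give
$$D^2-(D^+)^2\gtrsim\gamma Rq^2/\rho^2\gtrsim q^2\ge D^2/(2R^2).\tag{11}$$

If $\theta$ is not far, then $(D^+)^2\le4D^2\le8K_0R^3\delta\le R^2$. Induction from $D_0=R$ shows that $D_t\le R$ for all $t$ and proves (i) with $C_1=8K_0$. ∎

*Correlated features.* Part (i) also holds for $x_i\sim N(0,\Sigma)$ with $I_d\preceq\Sigma\preceq\kappa I_d$, with all constants depending on $\kappa$. Define $q$ and $p$ from $\Sigma^{1/2}\theta$ and $\Sigma^{1/2}\theta^*$. Lemma 1(a,b) and Lemma 2 carry over, because they use only that $r\lesssim R$ and that sparse vectors lie in at most $d^{3s}$ subspaces of dimension $3s$ containing $\theta^*$. Whitening changes $R$ and $\rho$ by bounded factors. The same is true of $h=\frac r2\|\theta/r-u\|^2$, since whitening induces a bi-Lipschitz map of the sphere. Lemma 3 does not involve the design. The proof above then applies with the case split at $r=1/(2\sqrt\kappa)$.

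### 5.3 Proof of Theorem 1(ii)

Polyak steps can be long. We first show that they cannot jump past the slow direction.

**Lemma 4.** Let $R\ge C_0$ and use any of the three operators. If $\theta$ is $s$-sparse, $\|w\|\le b$ and $2K_0R^3\delta\le D^2\le R^2$, then
$$\|w^+\|\le b^+,\qquad b^+\ge b/2,\qquad D^+\le R.$$

*Proof.* Since $D\le\sqrt2\,b$, Lemma 3 gives $b^+\ge b-D/4-\omega D\ge b/2$.

Thresholding lowers $b-\|w\|$ by at most $2\omega D$. For the first claim it therefore suffices to show $b(z)-\|z_\perp\|\gtrsim D$. If $\|w\|\le D/2$, then
$$b(z)-\|z_\perp\|\ge\tfrac{\sqrt3-1}{2}D-\sqrt2\,\ell\ge0.01D.$$

Suppose instead that $D/2<\|w\|\le D/\sqrt2$. Then $r\ge\max\{D/2,R-D\}\ge R/3$ and $\theta_\parallel\ge D-b\ge(1-\sqrt3/2)D$. Hence
$$\frac h{\|w\|}=\frac{\|w\|}{r+\theta_\parallel}\le\frac{\|w\|}{\|w\|+\theta_\parallel}\le0.85.$$
By (4) and (9), $g_U=A(r)(w-hu)+g'$ with $\|g'\|\lesssim D/R^3+\sqrt\delta\lesssim D/R^{3/2}$. As $R\ge C_0$, we have $\|g'\|\le0.01A(r)\|w\|$. The bound $\ell\le D/4$ then forces $\gamma A(r)\le1$. Consequently,
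$$b(z)-\|z_\perp\|\ge b-\|w\|+(1-0.85-0.02)\,\gamma A(r)\|w\|\gtrsim D,$$
where the last step uses $\gamma\gtrsim\rho$.

For the third claim, Lemmas 2 and 3 give
$$(D^+)^2\le D^2-c\gamma Rq^2/\rho^2+2\omega R(\|w\|+\ell).$$
If $q\ge\rho/4$, then $\|w\|+\ell\lesssim\gamma q/\rho\lesssim\gamma q^2/\rho^2$, so $D^+\le D$.

If $q<\rho/4$, then $r>1$ and $7r/8\le\theta_\parallel\le R$. Thus $R^2-D^2=2R\theta_\parallel-r^2\ge Rr/2$. Also $\|w\|\le r$, and
$$\ell\le\frac{\Delta}{\|g\|_{(2s)}}\le\frac{\Delta D}{\langle g,\theta-\theta^*\rangle}\lesssim r.$$
Hence $(D^+)^2\le D^2+C\omega Rr\le R^2$. ∎

**Lemma 5.** There is $c_1>0$ such that every $s$-sparse $\theta$ with $\|w\|\le b$ and $2K_0R^3\delta\le D^2\le c_1R^2$ satisfies:

(a) $|g_\parallel|\lesssim b/R^3+\|w\|^2/R^2$;

(b) $\langle g,w\rangle\ge c\|w\|^2/R-C\delta$;

(c) if $\|w\|^2\le c_1$, then $\|g\|_{(2s)}^2\gtrsim\delta/R$ and $\tau\gtrsim\gamma\sqrt{\delta/(Rs)}$;

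(d) $\gamma\lesssim b^2/(R^2\delta)$.

*Proof.* In this region,
$$\rho\asymp R,\qquad h\asymp\|w\|^2/R,\qquad q^2\lesssim b^2/R^2+\|w\|^2,\qquad\delta\lesssim b^2/R^3.$$
Part (a) follows from (4), (9) and $p^{3/2}\sqrt\delta\lesssim(1+\|w\|^2)b/R^3$.

The same two equations give
$$\langle g,w\rangle\ge A(r)\|w\|^2-C\sqrt{\delta/R}\,(\|w\|+\|w\|^2).$$
This implies (b), because $R\delta$ is small.

For (c), at least $3s$ of the indices in Lemma 1(c) lie outside $\operatorname{supp}\theta$, and there $g_j=\mathcal E(\theta)_j$. Since $q^2\lesssim c_1$, Lemma 1(a) shows that fewer than $s$ of them have $|g_j-\xi_j|>|\xi_j|/2$, provided $c_1$ is small. So $2s$ indices outside $\operatorname{supp}\theta$ have $|g_j|\gtrsim\sqrt{\delta/(Rs)}$. Both claims follow.

For (d), apply (b) if $\|w\|^2$ exceeds a large multiple of $R\delta$, and (c) otherwise. In both cases $\|g\|_{(2s)}^2\gtrsim\delta/R+\|w\|^2/R^2$. Lemma 2 gives $\Delta\lesssim b^2/R^3+\|w\|^2/R$. Thus $\gamma\lesssim b^2/(R^2\delta)+R\lesssim b^2/(R^2\delta)$. ∎

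To prove Theorem 1(ii), let $t_0$ and $t_1$ be the first times at which $D_t\le8\varepsilon$ and $D_t\le\varepsilon$. Both are finite by (i), and $D_t$ decreases up to $t_1$. Lemma 4 gives $\|w_t\|\le b_t$ for $t\le t_1$, and
$$b_{t_0}\ge b_{t_0-1}/2\ge2\varepsilon,\qquad b_{t_1}\le\varepsilon.$$

All sums below range over $t_0\le t<t_1$. Summing (11) gives $\sum\gamma_tq_t^2\lesssim R\varepsilon^2$. By Lemma 5(a) and (10),
$$\varepsilon\le\sum(b_t-b_{t+1})\lesssim\sum\gamma_t\Big(\frac{\varepsilon}{R^3}+\frac{q_t^2}{R^2}\Big)\lesssim\frac{\varepsilon}{R^3}\sum\gamma_t+\frac{\varepsilon^2}{R}.$$
Since $\varepsilon/R$ is small, $\sum\gamma_t\gtrsim R^3$. Lemma 5(d) then gives $t_1-t_0\gtrsim R^5\delta/\varepsilon^2$. ∎

Comparing the bounds on $\sum\gamma_tq_t^2$ and $\sum\gamma_t$ also shows that
$$\text{some }t\in[t_0,t_1)\text{ has }\|w_t\|\lesssim\varepsilon/R\ \text{ and }\ \varepsilon/\sqrt2\le b_t\le8\varepsilon.\tag{12}$$

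### 5.4 Proof of Theorem 2

It suffices to treat a sequence of instances along which $R^2/\log s\to\infty$, $Rs\delta\to0$ and $\log s/\log d\to0$. Put $A=A(R)$ and $J=B'(R)$, and define
$$\lambda=\sqrt{\frac{2A\log d}{n}},\quad\zeta=-\frac{\xi_\perp}{\lambda},\quad v=\frac{Aw}{\lambda},\quad\alpha=A\gamma,\quad\beta=\frac{Jb^2}{4\delta},\quad\beta_*=\frac{s-s^*}{2s}.$$
Thus $s\lambda^2=2A\delta$ and $\beta_*\in[1/4,1/2]$. We will show that $\beta$ decreases to $\beta_*+o(1)$ and goes no lower.

By (8), Gaussian tail bounds and Markov's inequality, the following hold with probability tending to one:

- $\|\zeta\|_\infty\le1+o(1)$, and at least $4s$ indices outside $S^*$ have $|\zeta_j|\ge1-o(1)$;
- $\|\zeta_{S^*}\|^2=o(s)$;
- $|\xi_\parallel|=o(\sqrt{\delta/R^3})$, since $\mathbb E\xi_\parallel^2=J/n$.

The rest of the proof is deterministic.

**Step 1: the rescaled iteration.** For constants $K$ and $M$, let $\mathcal N$ be the set of $s$-sparse points with $b>0$, $1/10\le\beta\le K$ and $\|v\|\le M\sqrt s$. All $o(\cdot)$ terms below are uniform over $\mathcal N$.

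On $\mathcal N$ we have $b\asymp\sqrt{R^3\delta}$, $h=O(\delta)$ and $q=O(\sqrt{R\delta})=o(s^{-1/2})$. Also $A(r)/A=1+O(\sqrt{R\delta})$. Equations (2) and (4) and Lemma 1(a) give
$$\|g_\perp/\lambda-(v-\zeta)\|_\infty=O(\sqrt{Rs\delta})=o(1),\qquad g_\parallel=-Jb+o(\sqrt{\delta/R^3}).\tag{13}$$
These estimates also hold along the segment from $\theta^*$ to $\theta$.

The lower bound on $|\theta_i^*|$ ensures that $S=\operatorname{supp}\theta$ contains $S^*$, so $v$ is supported on $S$. Define
$$X=\|(v-\zeta)_S\|_\infty,\quad P=\frac{\|(v-\zeta)_S\|^2}{s},\quad Q=\frac{\|\zeta_S\|^2}{2s},\quad\Gamma=\frac{\|v-\zeta\|_{(2s)}^2}{s}.$$
Integrating (13) along the segment gives $\Delta=2\delta(\beta+P/2-Q+o(1))$. Since $|g_\parallel|=O(\lambda\sqrt s/R)$, we obtain
$$\alpha=\frac{(\beta+P/2-Q+o(1))_+}{5\Gamma+o(1)}.\tag{14}$$

The properties of $\zeta$ give
$$0\le Q\le\beta_*+o(1),\qquad\max\{2,1+P\}-o(1)\le\Gamma\le2+P+o(1).$$
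They also give $\Gamma=2+o(1)$ whenever $X\le1$. In particular,
$$\alpha\le\frac{\beta+1}{10}+o(1),\qquad\text{and}\qquad\alpha\ge\frac1{10}-o(1)\ \text{ if }\beta\ge2.\tag{15}$$

If $\alpha=0$, the iterate never moves again. Otherwise let $\tilde v=A(w-\gamma g_\perp)/\lambda$. By (13),
$$\tilde v_j-\zeta_j=(1-\alpha)(v_j-\zeta_j)+o(\alpha).\tag{16}$$
Outside $S$ this reads $\tilde v_j=\alpha(\zeta_j+o(1))$. All these entries are at most $\alpha(1+o(1))$ in magnitude, and at least $3s$ of them are at least $\alpha(1-o(1))$. Since $|S|\le s$,
$$A\tau/\lambda=\alpha(1+o(1)).\tag{17}$$
Thus $0<\tau=o(1/s)$, and the new support has exactly $s$ elements.

For $j\in S^*$, the bounds $b=o(R)$ and $\|w\|+\ell=o(s^{-1/2})$ give $|z_j|\ge|\theta_j^*|/2$. Such an entry is kept, and $|e_j|\le\tau^2/|\theta^*_j|=o(\tau)$. Therefore $|e_\parallel|\le s^*\tau^2/R=o(\tau/R)=o(\gamma Jb)$, and
$$b^+=\big(1-(1+o(1))\gamma J\big)b,\qquad\gamma J\asymp\alpha/R^2.\tag{18}$$
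So $\beta$ never increases, and it falls by $\Theta(\alpha/R^2)$ in each step.

For a kept index $j$, we have $v_j^+-\tilde v_j=o(\alpha)$ if $j\in S^*$, and otherwise
$$|v_j^+-\tilde v_j|\le(1+o(1))\frac{\alpha^2}{2|\tilde v_j|}\le\frac\alpha2+o(\alpha).\tag{19}$$

**Step 2: entering $\mathcal N$.** Apply (12) with $\varepsilon^2$ a large constant multiple of $R^3\delta$. This gives an iterate with $13\le\beta\le K$ and $V:=\|v\|/\sqrt s\le M_0$, for universal $K$ and $M_0$. All earlier iterates have a larger error.

By Step 1, $V^+\le|1-\alpha|V+2\alpha$. If $V\ge\sqrt K+2$, then $P\ge K$, so $\alpha\le1$ by (14) and $V^+\le V$. Otherwise $V^+\le K(\sqrt K+4)$. Choose $M=\max\{M_0,K(\sqrt K+4)\}$. The iterates then stay in $\mathcal N$ for as long as $\beta\ge1/10$. By (15) and (18), $\beta$ descends through $[2,12]$ in steps of size $O(R^{-2})$.

**Step 3: the spare coordinates select the largest noise entries.** For $2\le\beta\le12$, (15) gives $|1-\alpha|+\alpha/2\le0.95+o(1)$. Hence (16) and (19) imply
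$$X^+\le0.96\max\{X,1\}.$$
Initially $X=O(\sqrt s)$. After $O(\log s)=o(R^2)$ such steps, $X\le0.96$ while $\beta=12-o(1)$.

At that moment (14) gives $\alpha>1$. By (16) and (17), every index $j\notin S^*$ kept in this step satisfies
$$\alpha-o(1)\le|\tilde v_j|\le|\zeta_j|+\alpha-1+o(1).$$
Thus $|\zeta_j|\ge1-o(1)$. Any index that enters later also has this property, by (16) and (17). From now on, therefore, $Q=\beta_*+o(1)$.

**Step 4: the support freezes.** Suppose $\beta\le8$ and $X\le0.96$. Then $\alpha\le0.9+o(1)$. For $j\in S\setminus S^*$,
$$|\tilde v_j|\ge1-0.96(1-\alpha)-o(1)\ge\alpha+0.004-o(1).$$
By (17), no index leaves the support. Hence
$$X^+\le(1-\alpha)X+\alpha/2+o(\alpha).$$
This recursion preserves $X\le0.96$, so the support stays fixed. It also brings $X$ below $0.6$ before $\beta$ reaches $2$, and keeps it there.

Once $X\le0.6$, we have $|\tilde v_j|\ge0.39$ on $S\setminus S^*$. Equations (14), (16) and (19) become
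$$X^+\le(1-\alpha)X+2\alpha^2+o(\alpha),\qquad\alpha=\frac{(\beta-\beta_*+P/2+o(1))_+}{10+o(1)},\qquad0\le P\le X^2.\tag{20}$$

**Step 5: the floor.** Fix $\eta'\in(0,1/20)$. While $\beta\ge\beta_*+\eta'$, we have $\alpha\ge\eta'/20$. By (18), $\beta$ eventually falls below $\beta_*+\eta'$ and stays there.

Now suppose $\beta\le\beta_*-\eta'$ and $\alpha>0$. Then (20) forces $X^2\ge\eta'$ and $\alpha\le X/19$. It follows that
$$X^+\le X-\alpha X/2\le X-\alpha\sqrt{\eta'}/2.$$
So the values of $\alpha$ over all such steps sum to at most $2/\sqrt{\eta'}$. By (18), these steps lower $\beta$ by $o(1)$ in total. Thus $\beta\ge\beta_*-\eta'-o(1)$ at all times, and in particular the iterates never leave $\mathcal N$.

On $\mathcal N$ we have $D^2=b^2(1+O(R^{-2}))$. Since $\eta'$ is arbitrary, both $\inf_tD_t^2$ and $\limsup_tD_t^2$ equal
$$(1+o(1))\frac{4\delta\beta_*}{J}=(1+o(1))\frac{2(s-s^*)\log d}{nB'(R)}=(1+o(1))\mathcal F,$$
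where the last equality uses (2). ∎

### 5.5 Proof of Corollary 1

By (11), each step from a far point contracts $D^2$ by the factor $1-c/R^2$ and also lowers it by at least $cR\delta$. Within the stated number of iterations, some iterate is therefore not far. By Lemma 2, the best iterate has $\Delta\lesssim\delta$.

A sparse point with $r=2R$ is far and has $\Delta\gtrsim1/R$. By convexity, every $s$-sparse point with $\Delta\lesssim\delta$ has $r<2R$, and Lemma 2 then gives $q^2\lesssim R\delta$. Hence $\check\theta$ and the minimizers of (1) exist, and they satisfy $q^2\lesssim R\delta$, $r\asymp R$ and $h\lesssim\delta$.

Each of these points is stationary along its own ray:
$$0=\langle g,\theta\rangle=r(B(r)-B(R))+B(R)h+\langle\mathcal E(\theta),\theta\rangle.$$
Lemma 1 bounds the last term by $C(R|\xi_\parallel|+\delta)$ in magnitude. By (2),
$$|r-R|\lesssim R^3|\xi_\parallel|+R^2\delta.$$
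Markov's inequality gives $\xi_\parallel^2\le B'(R)/(\eta n)$ with probability at least $1-\eta$. Substituting in $D^2=(R-r)^2+2Rh$ proves the claim. ∎

### 5.6 Proof of Theorem 3

Let
$$\varepsilon=c_2\min\big\{R,\sqrt{R^5s^*\log d/n}\big\},$$
where $c_2$ is a small universal constant. The hypotheses give $R\ge C_0$ and $\varepsilon^2\ge c_2^2C_0R^3\delta\ge32K_0R^3\delta$.

Consider an $s$-sparse point with $\|w\|\le b$ and $\varepsilon/4\le b\le\varepsilon$, so that Lemma 5 applies. We show that
$$\Lambda=b-C_2\|w\|^2/R$$
does not decrease in the next step, for a suitable universal $C_2$.

First we bound the shrinkage along $u$. Since $\|z-\theta^*\|\le\sqrt2\varepsilon$, at least $0.9s^*$ indices in $S^*$ satisfy $|z_i-\theta_i^*|\le R/(2\sqrt{s^*})$. Lemma 3(b) gives $\tau<R/(2\sqrt{s^*})$. These entries are therefore kept, have the correct sign, and shrink by $\tau/2$. The other entries change by at most $\tau$. Hence
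$$e_\parallel\ge0.35\sqrt{s^*}\,\tau.\tag{21}$$

Next, Lemma 3(a) and convexity give $\ell^2\le0.3\gamma(\langle g,w\rangle+b|g_\parallel|)$. Therefore
$$\|z_\perp\|^2\le\|w\|^2-1.7\gamma\langle g,w\rangle+0.3\gamma b|g_\parallel|.$$
Apply Lemma 5(a,b), using $b\le c_2R$ and $\delta\lesssim b^2/R^3$. The factor $(1+\omega)^2$ from Lemma 3(b) is absorbed because $\gamma\gtrsim R$. We obtain
$$\|w^+\|^2\le\|w\|^2-c\gamma\|w\|^2/R+C\gamma b^2/R^3.$$

Together with Lemma 5(a), this yields universal $C_2$ and $C_3$, independent of $c_2$, for which
$$\Lambda^+-\Lambda\ge e_\parallel+\gamma\Big(\frac{\|w\|^2}{R^2}-\frac{C_3b}{R^3}\Big).$$
If $\|w\|^2\ge C_3b/R$, the right side is nonnegative. Otherwise $\|w\|^2\le C_3c_2\le c_1$, and (21) and Lemma 5(c) give
$$e_\parallel\gtrsim\gamma\sqrt{\frac{s^*\log d}{Rn}}\ge\frac{\gamma b}{c_2R^3}.$$
For small $c_2$, the right side is again nonnegative.

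Finally, $b/2\le\Lambda\le b$ whenever $\|w\|\le b\le\varepsilon$. Lemma 4 and induction from $\theta_0=0$ now show that every iterate satisfies $\|w\|\le b$, $D\le R$, and either $b>\varepsilon$ or $\Lambda\ge\varepsilon/4$. Indeed, a step from $b>\varepsilon$ leaves $b^+>\varepsilon/2$, and a step from $b\le\varepsilon$ does not lower $\Lambda$. Thus $\|\theta_t-\theta^*\|\ge b_t\ge\varepsilon/4$ for all $t$. ∎
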